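# On the codimension of matrix polynomials without solvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often the fundamental theorem of algebra fails for monic complex $n\times n$ matrix polynomials of degree $\ell$, where $n,\ell\ge2$. We prove that the polynomials without a solvent form a set of codimension exactly $\ell n$. The same holds for those that are not products of monic linear factors; the classical factorization theorems give only the lower bound $2$. The proof is a count of triangular invariant pairs. We then describe the components of maximal dimension of the set without solvents, of which there are $(\ell-1)(n-1)^2$. As an application, we show that for generic $A_1,\dots,A_{\ell-1}$ the equation $S^\ell+A_{\ell-1}S^{\ell-1}+\dots+A_1S+A_0=0$ is solvable for every $A_0$ if and only if $n<\ell$ or $n=\ell=2$. The codimension is also computed for monic triangular polynomials and for regular polynomials with arbitrary leading coefficient.

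## 1. Introduction

Let $P(\lambda)=\sum_{j=0}^{\ell}A_j\lambda^j$ be a complex $n\times n$ matrix polynomial with $A_\ell=I$ and $n,\ell\ge 2$. A *solvent* of $P$ is an $n\times n$ matrix $S$ such that
$$P(S):=\sum_{j=0}^{\ell}A_jS^j=0,$$
and $P$ *splits* if $P(\lambda)=(\lambda I-S_\ell)\cdots(\lambda I-S_1)$. In the latter case $S_1$ is a solvent. Some polynomials have no solvent, since some matrices have no square root.

Barkatou, Boito and Segura Ugalde [1] obtain solvents from invariant pairs, in the sense of [2], with particular attention to multiple eigenvalues and to triangularized polynomials. Both of their constructions of a solvent require a certain $n\times n$ matrix to be invertible. Their perturbation analysis also allows some of the coefficients $A_j$ to stay fixed.

How many conditions must $P$ satisfy for *every* invariant pair to fail? Can these conditions be met by moving $A_0$ alone?

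The existence of solvents and divisors has a long history. Basic results are found in [3] and [6], criteria for a given polynomial in [5] and [7], and the possible numbers of $2\times2$ solvents in [12]. A polynomial whose elementary divisors are linear splits (Markus and Mereutsa [10]; see also [5]). Krupnik [8, 9] extended this to elementary divisors of degree at most two. It follows that the exceptional polynomials have codimension at least $2$, and we have not found a better bound in the literature. For scalar coefficients $A_1,\dots,A_{\ell}$, solvability for every $A_0$ was characterized by Mondal [11]. Questions about dimension and components have been settled for a different exceptional set, the polynomials of deficient rank, in [4].

Our main result, Theorem 2, is that the codimension is exactly $\ell n$. This holds for the polynomials without a solvent, for those without a monic right divisor of a given degree $1\le k<\ell$, and for those that do not split. No sufficient condition on the Smith form alone can give a bound above $\ell+1$ (Remark 1), so the eigenvectors have to enter the argument. We show that whenever a factorization is missing, each distinct eigenvalue forces one condition on a suitable triangular invariant pair. With $s$ distinct eigenvalues, these $s$ conditions add to the $\ell n-s$ conditions on the spectrum. Counting dimensions through invariant flags is a familiar device in the theory of conjugacy classes [13]; the work here lies in finding the flag.

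The paper is organized as follows. Section 2 collects definitions and preliminary results, and Section 3 computes the codimension. Section 4 describes the largest families of polynomials without solvents (Theorem 3). Section 5 treats an arbitrary constant coefficient, for all monic quadratics (Theorem 4) and for generic coefficients in every degree (Theorem 5). Triangular and non-monic polynomials are discussed in Section 6.

## 2. Matrix polynomials and invariant pairs

Throughout, $n,\ell\ge2$ and $N=\ell n$. Let $\mathcal P\cong\mathbb C^{nN}$ be the space of monic $n\times n$ matrix polynomials of degree $\ell$. For $1\le k\le\ell-1$, let $\mathcal N_k\subset\mathcal P$ consist of the polynomials with no monic right divisor of degree $k$. Let $\mathcal N_*$ consist of those that do not split, so that $\mathcal N_k\subset\mathcal N_*$.

A matrix $S$ is a solvent exactly when $\lambda I-S$ is a right divisor. Hence $\mathcal N_1$ is the set of polynomials without a solvent. All these sets are constructible, by Chevalley's theorem. Dimensions and irreducible components refer to Zariski closures, and *generic* means outside a proper Zariski closed set.

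### 2.1. Standard pairs and divisors

For $X\in\mathbb C^{n\times N}$ and $T\in\mathbb C^{N\times N}$, put
$$V_k=\begin{bmatrix}X\\XT\\ \vdots\\XT^{k-1}\end{bmatrix},\qquad K_k=\ker V_k,\qquad K_0=\mathbb C^N .$$

**Definition 1.** The pair $(X,T)$ is *standard* if $V_\ell$ is invertible. For a standard pair and $0\le k\le \ell$, a $T$-invariant subspace $W$ is *$k$-supporting* if $W\oplus K_k=\mathbb C^N$.

**Theorem 1** ([5, Chapters 1–3]).

1. *A standard pair satisfies $\sum_jA_jXT^j=0$ for exactly one $P\in\mathcal P$, whose coefficients are regular functions of the pair. Every $P\in\mathcal P$ arises in this way, from a pair that is unique up to the similarity $(X,T)\mapsto(XZ,Z^{-1}TZ)$. The elementary divisors of $P$ are those of $\lambda I-T$.*
2. *$P$ has a monic right divisor of degree $k$ if and only if there is a $k$-supporting subspace. It splits if and only if there are $k$-supporting subspaces $W_k$ with $W_1\subset\dots\subset W_{\ell-1}$.*

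Similarity acts freely on standard pairs, since it replaces $V_\ell$ by $V_\ell Z$. For $k\ge1$ and any $\tau\in\mathbb C$ we have
$$v\in K_k\iff Xv=0\ \text{ and }\ (T-\tau I)v\in K_{k-1}. \tag{1}$$
As $K_\ell=0$, no eigenvector of $T$ lies in $K_1$. If $F$ is invariant, then $V_\ell$ embeds $F$ in $(XF)^\ell$, so
$$XF\neq\mathbb C^n\ \Longrightarrow\ \dim F\le\ell(n-1). \tag{2}$$

We call $P$ *nonderogatory* if $T$ has one Jordan block per eigenvalue. Let $J$ be a nonderogatory Jordan matrix with fixed block sizes and variable eigenvalues. Its invariant subspaces are spanned by initial segments of the Jordan chains, so there are finitely many. Its centralizer in $GL_N$ has dimension $N$ and preserves each of them. By Theorem 1, the fibers of $(X,J)\mapsto P$ are finite unions of centralizer orbits. Thus:

$(\dagger)$ *A constructible set of standard pairs $(X,J)$ that is stable under the centralizer and has dimension $d$ gives a set of dimension $d-N$ in $\mathcal P$.*

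### 2.2. Two sources of examples

A *step* is an inclusion $E'\subset E$ of invariant subspaces with $\dim E/E'=1$. Its *eigenvalue* is the eigenvalue of $T$ on $E/E'$. A *chain* is a sequence of consecutive steps, and a *flag* is a chain $0=E_0\subset\dots\subset E_N=\mathbb C^N$. Any increasing sequence of invariant subspaces can be refined to a flag.

The first lemma is a form of the triangularization of [14, 15] in the nonderogatory case.

**Lemma 1.** *Let $T$ be nonderogatory and let $(E_p)$ be a flag. There is an $X$ such that $(X,T)$ is standard and $\dim XE_p\le\lceil p/\ell\rceil$ for all $p$.*

*Proof.* For $1\le i\le n$, the operator induced on $E_{i\ell}/E_{(i-1)\ell}$ is nonderogatory. So there is a functional $\xi_i$ on $\mathbb C^N$, vanishing on $E_{(i-1)\ell}$, such that $\xi_i,\xi_iT,\dots,\xi_iT^{\ell-1}$ induce a basis of the dual of this quotient. Take the $\xi_i$ as the rows of $X$. In a basis adapted to the flag, and after a permutation of rows, $V_\ell$ is block triangular with invertible diagonal blocks. Only the first $i$ rows of $X$ can be nonzero on $E_{i\ell}$. ∎

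**Lemma 2.** *Let $P\in\mathcal P$, and let $x,h$ be nonzero vectors with*
$$\ker A_0=\operatorname{span}(x),\qquad A_1x=0,\qquad h^Tx=0 .$$
*If $u(\lambda)P(\lambda)=\lambda^Mh^T$ for some integer $M\geq 1$ and some polynomial row vector $u$, then $P$ has no solvent.*

*Proof.* Suppose that $P(S)=0$. Then $\lambda I-S$ divides $\lambda^Mh^T$ on the right, so $h^TS^M=0$ and $S$ is singular. Since $\ker S\subset\ker A_0$, we get $\ker S=\operatorname{span}(x)$.

If $Sy=x$, then $0=P(S)y=A_0y$. This forces $y\in\operatorname{span}(x)$ and $Sy=0$, a contradiction. So $0$ is a simple eigenvalue of $S$, and $\mathbb C^n=\operatorname{span}(x)\oplus\operatorname{range}S^M$. But $h^T$ vanishes on both summands, contrary to $h\ne0$. ∎

**Example 1.** The polynomial
$$P(\lambda)=\begin{bmatrix}\lambda^3&\lambda&0\\-\lambda^2&\lambda^3-1&\lambda\\0&-\lambda^2&\lambda^3-1\end{bmatrix}$$
satisfies $[\,1\ \ \lambda\ \ \lambda^2\,]P(\lambda)=\lambda^5e_3^T$. Lemma 2, with $x=e_1$ and $h=e_3$, shows that it has no solvent.

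## 3. Counting triangular invariant pairs

### 3.1. The weight of a flag

Fix a standard pair. For an invariant subspace $E$ and $k\ge1$, define
$$\delta_k(E)=\operatorname{codim}_{\mathbb C^n}XT^{k-1}(E\cap K_{k-1})=n-\dim(E\cap K_{k-1})+\dim(E\cap K_k).$$
The first expression shows that $\delta_k(E)$ does not increase when $E$ grows. The second gives
$$\delta_1(E)+\dots+\delta_k(E)=\operatorname{codim}_{\mathbb C^{kn}}V_kE. \tag{3}$$

**Definition 2.** A step $E'\subset E$ is *silent at level $k\geq1$* if $E\cap K_k\not\subset E'$, that is, if $V_kE=V_kE'$. Its *weight* is the maximum of $\delta_k(E')$ over the levels at which it is silent, or $0$ if there are none.

For a linear map $\Phi$ with values in $\mathbb C^q$, the *$\Phi$-weight* of the step is $\operatorname{codim}\Phi E'$ if $\Phi E=\Phi E'$, and $0$ otherwise. Both kinds of weight are summed along chains.

A step that is silent at level $k$ is silent at all lower levels. The $X$-weight of a step is its contribution from level $1$, so it is at most the weight.

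**Proposition 1.** *The polynomials in $\mathcal P$ that have at most $s$ distinct nonzero eigenvalues and a flag of weight at least $w$ form a set of codimension at least $N-s+w$. Those that are moreover derogatory and have a flag of $X$-weight at least $w$ form a set of codimension at least $N-s+w+1$.*

*Proof.* In a basis adapted to the flag, $T$ is upper triangular and $E_p=\operatorname{span}(e_1,\dots,e_p)$. Let $w_p$ be the weight of step $p$. If $w_p>0$, choose a level $k_p$ that attains it. There are finitely many possibilities for these data, so we may fix them.

Let $\Omega$ be the set of standard pairs such that $T$ is upper triangular with at most $s$ distinct nonzero diagonal entries and, whenever $w_p>0$, step $p$ is silent at level $k_p$ with $\delta_{k_p}(E_{p-1})=w_p$.

The diagonal of $T$ ranges over a set of dimension at most $s$. Fix it, together with the first $p-1$ columns of $X$ and $T$. These determine the subspaces $E_{p-1}\cap K_j$. Write
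$$Xe_p=x,\qquad Te_p=\tau e_p+t,\qquad (x,t)\in\mathbb C^n\times E_{p-1}.$$
Step $p$ is silent at level $k$ exactly when $e_p+y\in K_k$ for some $y\in E_{p-1}$. By (1), this says that $(x,t)$ lies in the range of the linear map
$$E_{p-1}\times(E_{p-1}\cap K_{k-1})\to\mathbb C^n\times E_{p-1},\qquad (y,z)\mapsto\big(-Xy,\ z-(T-\tau I)y\big).$$
Again by (1), the kernel of this map is isomorphic to $E_{p-1}\cap K_k$. Its range therefore has codimension $\delta_k(E_{p-1})$. Proceeding column by column, we obtain
$$\dim\Omega\le s+nN+\tfrac12N(N-1)-w .$$
The invertible upper triangular matrices form a group of dimension $\frac12N(N+1)$, which acts freely on $\Omega$ without changing $P$. The image of $\Omega$ in $\mathcal P$ thus has dimension at most $nN-(N-s+w)$.

For the second assertion, let $w_p$ be the $X$-weights and take all $k_p=1$. The conditions on the steps then involve only $X$. For each fixed diagonal, being derogatory is a proper closed condition on the strictly upper triangular part of $T$. The bound on $\dim\Omega$ therefore drops by one. ∎

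### 3.2. An exchange lemma

**Lemma 3.** *Let $T$ be an operator with $s$ distinct eigenvalues on a finite-dimensional complex space $\mathcal H$. Let $\Phi:\mathcal H\to\mathbb C^q$ be a surjective linear map whose kernel has no invariant complement.*

*Among the invariant subspaces of least dimension that are mapped onto $\mathbb C^q$, choose one, $G$, on which $T$ has the largest number $\sigma$ of distinct eigenvalues. Let $R$ be the intersection of the invariant hyperplanes of $G$, and put $g=\dim G/R$ and $\nu=\dim(G\cap\ker\Phi)$. Then:*

1. *$g\ge\sigma$, $\nu\ge1$, $G\cap\ker\Phi\subset R$, and $\Phi R$ has codimension $g$. Every eigenvalue on $R$ is multiple on $G$.*
2. *Let $G'\subset G$ be a step whose eigenvalue occurs on $R$. Let $F$ be spanned by $G'$ and one eigenvector for each of the $s-\sigma$ eigenvalues that do not occur on $G$. Then $\Phi F=\Phi G'$ is a hyperplane.*
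3. *Every chain from $0$ to $\mathcal H$ through $R$, $G'$ and $F$ has $\Phi$-weight at least $\nu g+s-\sigma\ge s$.*

*Proof.* Each eigenvalue on $G$ has a left eigenvector, whose kernel is an invariant hyperplane of $G$. So each such eigenvalue occurs on $G/R$. This gives $g\ge\sigma$ and the last assertion of part 1.

Since $G$ is not a complement of $\ker\Phi$, we have $\nu\ge1$. By minimality, no invariant hyperplane of $G$ is mapped onto $\mathbb C^q$, so each of them contains $G\cap\ker\Phi$. Hence $G\cap\ker\Phi\subset R$, and $\Phi$ induces an isomorphism $G/R\to\mathbb C^q/\Phi R$. For the same reason $\Phi G'$ is a hyperplane.

The subspace $G'$ still carries all $\sigma$ eigenvalues of $G$. Let $y$ be an eigenvector for an eigenvalue absent from $G$. If $\Phi y\notin\Phi G'$, then $G'+\operatorname{span}(y)$ is mapped onto $\mathbb C^q$, has the same dimension as $G$, and carries $\sigma+1$ eigenvalues. This contradicts the choice of $G$ and proves part 2.

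Finally, exactly $\nu$ steps inside $R$ leave the image under $\Phi$ unchanged, and each has $\Phi$-weight at least $g$. The $s-\sigma$ steps from $G'$ to $F$ have $\Phi$-weight $1$. ∎

For $P\in\mathcal N_1$, the lemma applies with $\Phi=X$. In this case $\dim R\ge2$, because $R$ meets $K_1$ and $K_1$ contains no eigenvector. Together with (2), this gives
$$s+1\le\dim F=\dim R+(g-\sigma)+s-1\le\ell(n-1). \tag{4}$$

### 3.3. Flags of large weight

**Proposition 2.** *If $P\in\mathcal N_*$ has $s$ distinct eigenvalues, then it has a flag of weight at least $s$.*

*Proof.* For an invariant subspace $W$, let $s(W)$ be the number of distinct eigenvalues on $\mathbb C^N/W$. Call a $k$-supporting subspace $W$ *blocked* if there is no sequence $W=W_k\subset W_{k+1}\subset\dots\subset W_\ell=\mathbb C^N$ in which each $W_j$ is $j$-supporting. By Theorem 1, the $0$-supporting subspace $0$ is blocked. So it suffices to prove the following.

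*Claim. If $W$ is blocked, there is a chain from $W$ to $\mathbb C^N$ of weight at least $s(W)$ whose first step has an eigenvalue that is multiple on $\mathbb C^N/W$.*

We use downward induction on $k$. For $k\ge\ell-1$ no subspace is blocked. Let $W$ be $k$-supporting and blocked, and define a surjection
$$\Phi:\mathbb C^N/W\to\mathbb C^n,\qquad \Phi(v+W)=XT^kv\quad(v\in K_k).$$
Every invariant $E\supset W$ equals $W\oplus(E\cap K_k)$. Therefore
$$\delta_{k+1}(E)=\operatorname{codim}\Phi(E/W),\qquad E\cap K_{k+1}\cong(E/W)\cap\ker\Phi .$$
It follows that the weight of a step above $W$ is at least its $\Phi$-weight. It also follows that $E$ is $(k+1)$-supporting exactly when $E/W$ is a complement of $\ker\Phi$.

If no $(k+1)$-supporting subspace contains $W$, apply Lemma 3 to $\Phi$. The first step of the resulting chain lies in $R$, so its eigenvalue is multiple, and the claim holds.

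Otherwise, choose a $(k+1)$-supporting subspace $W'\supset W$ with $s(W')$ as large as possible. It is blocked. By induction there is a chain
$$W'\subset E\subset\dots\subset\mathbb C^N$$
of weight at least $s(W')$, whose first eigenvalue $\tau$ is multiple on $\mathbb C^N/W'$.

The first step of this chain has weight $0$. Indeed, $\delta_j(W')=0$ for $j\le k+1$ by (3). If the step were silent at a higher level, there would be a nonzero $v\in E\cap K_{k+2}$. Then $(T-\tau I)v\in W'\cap K_{k+1}=0$, and $v$ would be an eigenvector in $K_1$. Thus the part of the chain starting at $E$ has weight at least $s(W')$.

Let $\Lambda$ be the set of eigenvalues that occur on $\mathbb C^N/W$ but not on $\mathbb C^N/W'$. Then $|\Lambda|=s(W)-s(W')$ and $\tau\notin\Lambda$. Each $\mu\in\Lambda$ occurs on $E/W$, so there is a step $H_\mu\subset E$ with eigenvalue $\mu$ and $H_\mu\supset W$. Since $\tau$ is multiple on $\mathbb C^N/W'$,
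$$s(H_\mu)=s(E)+1=s(W')+1 .$$
By the choice of $W'$, the subspace $H_\mu$ is not $(k+1)$-supporting. Now $E/W$ has dimension $n+1$ and is mapped onto $\mathbb C^n$, so it meets $\ker\Phi$ in a line $L$. We conclude that $L\subset H_\mu/W$ for every $\mu\in\Lambda$.

Put $H=\bigcap_{\mu\in\Lambda}H_\mu$, with $H=E$ if $\Lambda$ is empty. The quotient $E/H$ has dimension $|\Lambda|$ and spectrum $\Lambda$. Since $L\subset H/W$, the image $\Phi(H/W)$ has codimension $|\Lambda|$. Every chain from $W$ to $H$ contains a step that leaves the image under $\Phi$ unchanged, so it has weight at least $|\Lambda|$.

The eigenvalue $\tau$ occurs on $E/W$ but not on $E/H$, so such a chain can be started with $\tau$. Continue it to $E$, and then follow the previous chain. The total weight is at least $|\Lambda|+s(W')=s(W)$, which proves the claim. ∎

### 3.4. The codimension

**Theorem 2.** *For $n,\ell\ge2$, each of the sets $\mathcal N_1,\dots,\mathcal N_{\ell-1}$ and $\mathcal N_*$ has codimension exactly $\ell n$ in $\mathcal P$.*

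*Proof.* By Propositions 1 and 2, the members of $\mathcal N_*$ with $s$ distinct eigenvalues have codimension at least $N-s+s=N$. Since $\mathcal N_k\subset\mathcal N_*$, it remains to show that $\dim\mathcal N_k\ge nN-N$.

Let $J$ be a single Jordan block of size $N$ with variable eigenvalue, and let $(E_p)$ be its unique flag. A standard pair $(X,J)$ defines a member of $\mathcal N_k$ exactly when
$$\det(V_k|_{E_{kn}})=0 .$$
This is one equation in $nN+1$ variables. The standard pair of Lemma 1 satisfies it: there $\dim XE_{k+1}\le1$, so $V_k$ has rank at most $k$ on $E_{k+1}\subset E_{kn}$. The standard solutions therefore form a set of dimension at least $nN$, and $(\dagger)$ completes the proof. ∎

**Corollary 1.** *Let $\mathcal F\subset\mathcal P$ be a constructible family of dimension less than $\ell n$. If $\Delta P$ is generic of degree at most $\ell-1$, then $P+\Delta P$ splits for every $P\in\mathcal F$.*

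*Proof.* The set of differences $\mathcal N_*-\mathcal F$ has dimension less than $nN$. ∎

## 4. Generic polynomials without solvents

Let $R\subset F\subset\mathbb C^N$ be subspaces of dimensions $c$ and $f$, with $1\le c\le n\le f$. Define
$$\Sigma(R,F)=\{X\in\mathbb C^{n\times N}:\ \dim XR\le c-1,\ \dim XF\le n-1\}.$$
This is the union, over $[v]\in\mathbb P(R)$ and $[h]\in\mathbb P^{n-1}$, of the linear spaces $\{X:Xv=0,\ h^TXF=0\}$, each of codimension $n+f-1$. The pair $([v],[h])$ is unique when both rank bounds are attained, and such $X$ exist. Hence
$$\Sigma(R,F)\text{ is irreducible of codimension }f-c+1. \tag{5}$$

**Definition 3.** Let $2\le c\le n\le f\le\ell(n-1)$ and $s=f-c+1$. Consider
$$J=J_{N-s+1}(\lambda_1)\oplus\operatorname{diag}(\lambda_2,\dots,\lambda_s),$$
where the first summand is a Jordan block and the $\lambda_i$ are distinct and variable. Let $R$ be spanned by the first $c$ vectors of the Jordan chain of $\lambda_1$. Let $F$ be spanned by $R$ and the eigenvectors of $\lambda_2,\dots,\lambda_s$. We denote by $\mathcal Y_{c,f}$ the set of $P\in\mathcal P$ having a standard pair $(X,J)$ with $X\in\Sigma(R,F)$.

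In other words, $P$ has just one multiple eigenvalue and is nonderogatory. The first $c$ vectors of its long Jordan chain are dependent, and they lie in a common hyperplane with all the other eigenvectors.

**Theorem 3.** *For $n,\ell\ge2$, the closure of $\mathcal N_1$ has exactly $(\ell-1)(n-1)^2$ irreducible components of codimension $\ell n$. They are the closures of the sets $\mathcal Y_{c,f}$.*

*Proof.* With the notation of Definition 3, every $n$-dimensional invariant subspace contains $R$ or lies in $F$. It is therefore not $1$-supporting, and $\mathcal Y_{c,f}\subset\mathcal N_1$.

Lemma 1, applied to a flag through $R$ and $F$, gives a standard pair with $X\in\Sigma(R,F)$, because $\lceil c/\ell\rceil\le c-1$ and $\lceil f/\ell\rceil\le n-1$. By (5) and $(\dagger)$, the set $\mathcal Y_{c,f}$ is irreducible of dimension $s+(nN-s)-N=nN-N$.

A generic member of $\mathcal Y_{c,f}$ determines $s$, its number of distinct eigenvalues. It also determines $c$, the length of the shortest dependent initial segment of its long chain. So the closures are distinct, and their number is
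$$(n-1)\big(\ell(n-1)-n+1\big)=(\ell-1)(n-1)^2 .$$

It remains to show that the rest of $\mathcal N_1$ has codimension greater than $N$. Let $P\in\mathcal N_1$ have $s$ distinct eigenvalues, and apply Lemma 3 with $\Phi=X$. By part 3 of that lemma and Proposition 1, after discarding a set of codimension greater than $N$ we may assume that $P$ is nonderogatory and $\nu=1$.

Take $T=J$ in Jordan form, with block sizes $m_1,\dots,m_s$. There are finitely many possibilities for these sizes and for $G,R,G',F$, so we fix them. Since $J$ is nonderogatory, $g=\sigma$. With $c=\dim R$ and $f=\dim F$, we find from $\dim G=n+1$ and (4) that
$$2\le c=n+1-\sigma\le n\le f=c+s-1\le\ell(n-1),\qquad X\in\Sigma(R,F).$$

Suppose that some $n$-dimensional invariant subspace $W$ neither contains $R$ nor lies in $F$. The coordinate projection onto $W\cong\mathbb C^n$ then belongs to $\Sigma(R,F)$. Hence the equation $\det(X|_W)=0$, which holds for our pair, defines a proper closed subset of $\Sigma(R,F)$. By (5) and $(\dagger)$, the corresponding polynomials have codimension greater than $N$. We may thus assume that

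$(*)$ *every $n$-dimensional invariant subspace contains $R$ or lies in $F$.*

Number the Jordan chains so that the eigenvalue of $G'\subset G$ comes first. Let $c_i$ be the length of $R$ in chain $i$, so that $c_1\ge1$. Then $F$ has length $c_1$ in chain $1$, and length $c_i+1$ in chain $i$ for $i\ge2$.

Suppose that $m_i\ge c_i+2$ for some $i\ge2$. We have $c_i+2\le n$. This is clear if $c_i=0$; otherwise $\sigma\ge2$ and $c_i+1\le c\le n-1$. Consider the invariant subspace of length $c_1-1$ in chain $1$ and of full length in the other chains. Its dimension is at least $f\ge n$. So it contains an $n$-dimensional invariant subspace that includes the first $c_i+2$ vectors of chain $i$. This contradicts $(*)$. Hence $m_i=c_i+1$ for all $i\ge2$, and $m_1=c_1+N-f>c_1$.

Suppose next that $c_i\ge1$ for some $i\ge2$. Removing the last two vectors of chain $i$ leaves an invariant subspace of dimension $N-2\ge n$ that does not contain $R$. Since $c_1+1\le c\le n$, it contains an $n$-dimensional invariant subspace that includes the first $c_1+1$ vectors of chain $1$. This again contradicts $(*)$.

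Thus $c_i=0$ and $m_i=1$ for all $i\ge2$, which means that $P\in\mathcal Y_{c,f}$. ∎

**Remark 1.** Take $c=2$ and $f=\ell(n-1)$. Then $J$ has one block of size $\ell+2$ and all its other eigenvalues are simple. By $(\dagger)$, the polynomials with such a Smith form fill a set of codimension $\ell+1$. The proof above shows that every one of these Smith forms belongs to some polynomial without a solvent. So a sufficient condition that depends only on the Smith form cannot give a bound larger than $\ell+1$ in Theorem 2.

## 5. Solvents for an arbitrary constant coefficient

We now fix $A_1,\dots,A_{\ell-1}$ and ask whether $P(S)=0$ is solvable for every $A_0$. Equivalently, we ask whether the map $S\mapsto S^\ell+A_{\ell-1}S^{\ell-1}+\dots+A_1S$ is surjective. The answer is unchanged by a simultaneous similarity of the coefficients, and by a shift $P(\lambda)\mapsto P(\lambda+\tau)$.

### 5.1. The quadratic case

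**Theorem 4.** *Let $n\ge2$ and $A_1\in\mathbb C^{n\times n}$. The equation $S^2+A_1S+A_0=0$ is solvable for every $A_0$ if and only if $n=2$ and $A_1$ has distinct eigenvalues.*

*Proof.* A shift replaces $A_1$ by $A_1+2\tau I$, so any chosen eigenvalue of $A_1$ can be moved to $0$.

Suppose that $0$ is a multiple eigenvalue of $A_1$. Then there are nonzero $x,h$ with $A_1x=0$, $h^TA_1=0$ and $h^Tx=0$. Choose $A_0$ with kernel $\operatorname{span}(x)$ and $h^TA_0=0$. Then $h^TP(\lambda)=\lambda^2h^T$, and Lemma 2 applies.

Suppose that $n\ge3$, that $A_1$ has distinct eigenvalues, and that $A_1x=0$ with $x\neq0$. Let $h^T$ be the sum of left eigenvectors for two nonzero eigenvalues. Then $h^Tx=0$, the rows $h^T$ and $h^TA_1$ are independent, and $h^TA_1^2$ is a nonzero row that vanishes on $x$. We can therefore choose $A_0$ with kernel $\operatorname{span}(x)$ such that
$$h^TA_0=h^TA_1^2,\qquad h^TA_1A_0=0 .$$
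Then $(\lambda h^T-h^TA_1)P(\lambda)=\lambda^3h^T$, and Lemma 2 applies again.

Finally, let $n=2$ and suppose that $P$ has no solvent. By (4), $P$ has a single eigenvalue $\tau$ and $\dim F=2$. Write $X|_F=x\xi$, with $x$ a vector and $\xi$ a functional. Since $V_2$ is injective, $\xi$ and $\xi T$ are independent on $F$. The relation
$$A_0x\xi+A_1x\xi T+x\xi T^2=0\quad\text{on }F$$
then shows that $A_0x$ and $A_1x$ are multiples of $x$. So $P$ is similar to a triangular polynomial, whose diagonal entries must both be $(\lambda-\tau)^2$. Hence $-2\tau$ is a double eigenvalue of $A_1$. ∎

### 5.2. Arbitrary degree

**Theorem 5.** *Let $n,\ell\ge2$, and let $(A_1,\dots,A_{\ell-1})$ be generic.*

1. *If $n<\ell$ or $n=\ell=2$, then $P$ splits, and in particular has a solvent, for every $A_0$.*
2. *In all other cases there is an $A_0$ for which $P$ has no solvent.*

*Proof.* If $n<\ell$, then $\dim\mathcal N_*=\ell n^2-\ell n<(\ell-1)n^2$. The projection of $\mathcal N_*$ to the space of tuples $(A_1,\dots,A_{\ell-1})$ is therefore not dense. Theorem 4 covers $\ell=2$. From now on let $n\ge\ell\ge3$.

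The projection of $\mathcal N_1$ is constructible, so it suffices to prove that it is dense. The derivative $P'(\lambda)$ does not depend on $A_0$ and has an eigenpair. After a shift and a similarity, every tuple therefore lies in the linear space $\mathcal A$ defined by $A_1e_1=0$. It is enough to find a suitable $A_0$ for a dense set of tuples in $\mathcal A$.

*A linear system for $A_0$.* For a tuple in $\mathcal A$, put
$$C(z)=I+A_{\ell-1}z+\dots+A_1z^{\ell-1}.$$
Let $B(z)=\sum_{j=0}^{\ell-1}B_jz^j$ be its inverse modulo $z^\ell$, and write
$$B(z)C(z)=I+z^\ell\sum_{j=0}^{\ell-1}D_jz^j .$$
Since $C(z)e_1$ has degree at most $\ell-2$, we have $D_je_1=0$ for $j\ge\ell-2$. With $U(\lambda)=\lambda^{\ell-1}B(1/\lambda)$, we obtain
$$U(\lambda)P(\lambda)=\lambda^{2\ell-1}I+\sum_{j=0}^{\ell-1}(D_j+B_jA_0)\lambda^{\ell-1-j}. \tag{6}$$
Consider the conditions
$$h^Te_1=h^TD_0e_1=\dots=h^TD_{\ell-3}e_1=0, \tag{7}$$
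$$A_0e_1=0,\qquad h^TB_jA_0=-h^TD_j\quad(0\le j\le\ell-1). \tag{8}$$
If they hold with $h\ne0$ and $\operatorname{rank}A_0=n-1$, then $P$ has no solvent, by (6) and Lemma 2 with $u=h^TU$.

Let $\mathcal A'\subset\mathcal A$ be the open set on which the $\ell-1$ vectors $e_1,D_0e_1,\dots,D_{\ell-3}e_1$ are independent. The solutions $h$ of (7) form a vector bundle over $\mathcal A'$. Let $\mathcal E$ be the open subset of this bundle on which the $\ell$ rows $h^TB_j$ are independent.

Over $\mathcal E$, the system (8) is consistent in the first column of $A_0$, by (7). It imposes $\ell$ independent equations on each of the other columns. Its solutions thus form an affine bundle $\mathcal E'$ over $\mathcal E$, and the projection $\mathcal E'\to\mathcal A$ is an open map. The condition $\operatorname{rank}A_0=n-1$ is open on $\mathcal E'$. It therefore suffices to find one point of $\mathcal E'$ where it holds.

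*Existence of such a point.* Put $u_0(\lambda)=[\,1,\lambda,\dots,\lambda^{\ell-1},0,\dots,0\,]$. Let $\mathcal L$ be the affine space of all $P\in\mathcal P$ with
$$A_0e_1=A_1e_1=0,\qquad u_0(\lambda)P(\lambda)=\lambda^{2\ell-1}e_\ell^T .$$
By (6), $U$ is the polynomial part of $\lambda^{2\ell-1}P^{-1}$. So for $P\in\mathcal L$ and $h=e_\ell$ we have $h^TU=u_0$, that is, $h^TB_j=e_{\ell-j}^T$. Then (8) follows from (6), and (7) follows from (8) and $\ell\neq1$.

We therefore need a member of $\mathcal L$ with $\operatorname{rank}A_0=n-1$ whose tuple lies in $\mathcal A'$. Both conditions are open and $\mathcal L$ is irreducible, so they can be checked on separate examples.

For the rank condition, put $q_i=\lambda e_i-e_{i+1}$ for $1\le i<\ell$, so that $u_0q_i=0$. Define $P$ by its columns:
$$Pe_1=\lambda^{\ell-1}q_1,\qquad Pe_i=\lambda^{\ell-1}q_i+q_{i-1}\quad(1<i<\ell),$$
$$Pe_\ell=\lambda^\ell e_\ell+q_{\ell-1},\qquad Pe_i=(\lambda^\ell-1)e_i\quad(i>\ell).$$
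Then $P\in\mathcal L$, since $\ell\ge3$, and $A_0=-\operatorname{diag}(0,1,\dots,1)$. For $n=\ell=3$ this is Example 1.

For the other condition we prescribe $B(z)$. Set
$$\gamma(z)=\begin{cases}e_1-ze_2,&\ell=3,\\ e_1-ze_2+z^{\ell-3}(e_2-ze_3),&\ell\ge4.\end{cases}$$
This vector has degree $\ell-2$ and satisfies $\gamma(0)=e_1$. Two of its entries are $1$ and $-z^{\ell-2}$.

Take $[\,z^{\ell-1},\dots,z,1,0,\dots,0\,]$ as row $\ell$ of $B$; its product with $\gamma$ is zero. For $i\ne\ell$, take row $i$ of the form $e_i^T+zb_i(z)$ with $\deg b_i\le\ell-2$. Because of the two entries just mentioned, $zb_i\gamma$ can be any polynomial of degree at most $2\ell-3$ that vanishes at $0$. We can thus arrange that
$$B(z)\gamma(z)=e_1+\sum_{j=0}^{\ell-3}z^{\ell+j}e_{j+2}.$$
Let $C(z)$ be the inverse of $B(z)$ modulo $z^\ell$. Then $C(z)e_1=\gamma(z)$, so $A_1e_1=0$ and $D_je_1=e_{j+2}$ for $0\le j\le\ell-3$. The tuple lies in $\mathcal A'$, and together with $h=e_\ell$ it is a point of $\mathcal E$. Any solution $A_0$ of (8) completes it to a member of $\mathcal L$. ∎

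## 6. Triangular and non-monic polynomials

Every $P\in\mathcal P$ has the same Smith form as some monic upper triangular polynomial of the same size and degree [14, 15]. The transfer of solvents from the triangular polynomial to $P$ is studied in [1, Section 6]. The next result shows that solvents are missing far more often in the triangular class.

**Proposition 3.** *For $n,\ell\ge2$, the polynomials without a solvent have codimension exactly $\ell+1$ in the space of upper triangular members of $\mathcal P$.*

*Proof.* By (4), a polynomial without a solvent has at most $N-\ell-1$ distinct eigenvalues. In the triangular class the eigenvalues are the roots of the diagonal entries, which vary freely. So the codimension is at least $\ell+1$.

Conversely, require that for some $\tau$ the last diagonal entry be $(\lambda-\tau)^\ell$ and the first be divisible by $(\lambda-\tau)^2$. This defines a family of codimension $(\ell+2)-1$. Its generic member has $\operatorname{rank}P(\tau)=n-1$. After a shift, Lemma 2 applies with $x=e_1$, $h=e_n$ and $u=e_n^T$. ∎

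**Example 2.** Consider the Smith form $\operatorname{diag}(1,\dots,1,\lambda^{N})$. A generic $P\in\mathcal P$ with this Smith form has a solvent, since the only obstruction is the equation $\det(X|_{E_n})=0$. A triangular $P\in\mathcal P$ with this Smith form has all diagonal entries equal to $\lambda^\ell$ and $\operatorname{rank}A_0=n-1$. By Lemma 2 it has no solvent. Here every triangularization loses the solvent.

We finally allow an arbitrary leading coefficient. Recall that $P$ is *regular* if $\det P$ is not identically zero.

**Proposition 4.** *For $n,\ell\ge2$, the regular polynomials without a solvent have codimension exactly $(\ell-1)n+1$ in the space of all $n\times n$ matrix polynomials of degree at most $\ell$.*

*Proof.* The polynomials with $h^TA_1=\dots=h^TA_\ell=0$ for some $h\ne0$ form a set of codimension $\ell n-(n-1)$. Its generic member is regular, and has no solvent because $h^TP(S)=h^TA_0\ne0$.

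For the lower bound, fix $N+1$ distinct points. A regular polynomial is invertible at one of them, so after one of finitely many shifts we may assume that $A_0$ is invertible. Then $P$ corresponds to the pair $(A_0,P^\sharp)\in GL_n\times\mathcal P$, where
$$P^\sharp(z)=z^\ell A_0^{-1}P(1/z).$$
The solvents of $P$ are the inverses of the invertible solvents of $P^\sharp$.

Let $(X,T)$ be a standard pair of $P^\sharp$. Let $E$ be the sum of the root subspaces of its $s$ distinct nonzero eigenvalues. If $P$ has no solvent, then $X$ maps no invariant subspace of $E$ isomorphically onto $\mathbb C^n$.

If $XE=\mathbb C^n$, Lemma 3 applied to $E$ gives a flag of weight at least $s$. If $XE\ne\mathbb C^n$, any flag through $E$ has at least $\dim E-(n-1)\ge s-n+1$ steps of positive $X$-weight. In both cases Proposition 1 gives codimension at least $N-n+1$. ∎

## 7. Conclusion

For $n,\ell\ge2$, the monic complex matrix polynomials that lack a solvent, or a factorization into monic linear factors, have codimension $\ell n$. For generic remaining coefficients, the $n^2$ entries of $A_0$ suffice to remove all solvents precisely when $n^2\ge\ell n$, with the single exception $n=\ell=2$.

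Several questions remain open. Theorem 3 does not describe the components of smaller dimension, nor those of $\mathcal N_*$ and of $\mathcal N_k$ for $k\ge2$. For $\ell\ge3$, Theorem 5 does not classify the special coefficients for which the generic answer fails.
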